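# Pseudomonotone Nash games on networks and the regularization they require

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal methods for pseudomonotone variational inequalities obtain strongly monotone subproblems by a regularization that makes up for the lack of monotonicity. We ask how large this lack can be in a Nash game whose players interact along a connected graph $G$ of maximum degree $\Delta$. We assume that the operator of the game is continuous and pseudomonotone, that each cost is convex in the player's own strategy, and that its gradient in this strategy is $\Lambda$-Lipschitz in each neighbor's strategy. Each player receives a separate quadratic regularization weight. For quadratic costs, the supremum of the least total weight that restores monotonicity is exactly $\Lambda\gamma(G)$, where $\gamma(G)$ is a weighted spectral gap. For general costs the least total weight is at most $3\Delta\Lambda\gamma(G)$, and a factor of order $\Delta$ is necessary. On planar networks it is at most $96\Delta^2\Lambda$, whatever the number of players, while on expanders its worst case grows linearly with that number. One may also restore monotonicity by fixing the strategies of some players. For separable couplings, the worst-case number of such players is the tree-width of $G$ or one more.

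**Keywords** Pseudomonotone operators · Nash equilibrium · Network games · Weak monotonicity · Proximal Point Algorithm · Tree-width

**Mathematics Subject Classification** 47J20 · 91A43 · 90C33 · 05C50

## 1 Introduction

Consider a game with players $V=\{1,\dots,N\}$, $N\ge2$, in which player $i$ minimizes a cost $f_i(x)$ over $x_i\in K_i\subset\mathbb R^{n_i}$. Put $K=K_1\times\dots\times K_N$, $\mathcal T_i=\nabla_{x_i}f_i$ and $\mathcal T=(\mathcal T_1,\dots,\mathcal T_N)$. Under the convexity assumed below, the Nash equilibria are the solutions of the variational inequality [6]

$$\text{find } x^*\in K:\qquad \langle \mathcal T(x^*),x-x^*\rangle\ge0\quad\forall\,x\in K .$$

The players are the vertices of a graph $G=(V,E)$ of maximum degree $\Delta$. For $S\subset V$, the set $\overline S$ consists of $S$ and all neighbors of its members.

**Assumption A**

(A.1) Each $K_i$ is closed and convex with nonempty interior, and $f_i$ is convex and differentiable in $x_i$. The operator $\mathcal T$ is continuous and pseudomonotone [9] on $K$, that is, $\langle\mathcal T(x),y-x\rangle\ge0$ implies $\langle\mathcal T(y),y-x\rangle\ge0$.

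(A.2) $G$ is connected, and $\mathcal T_i$ depends only on the strategies $x_j$ with $j\in\overline{\{i\}}$.

(A.3) There is $\Lambda>0$ such that $\|\mathcal T_i(x)-\mathcal T_i(y)\|\le\Lambda\|x_j-y_j\|$ whenever $x,y\in K$ differ only in the strategy of one player $j\ne i$.

The couplings are called *separable* if $\mathcal T_i(x)=\sum_{j\in\overline{\{i\}}}g_{ij}(x_j)$. This covers quadratic costs, and also arbitrary own costs with bilinear interactions.

Langenberg [11] motivates his Bregman Proximal Point Algorithm for pseudomonotone operators by Nash games. He expects monotonicity to become more restrictive as the number of players grows, so that pseudomonotonicity should admit many more games. As in [5], the subproblems are made strongly monotone by a regularization that exceeds the modulus of weak monotonicity of $\mathcal T$. This suggests a quantitative question: *how far from monotone can a pseudomonotone game with many players be?* We measure the distance in two ways.

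**Definition 1** For $\ell\in\mathbb R^N_+$ let $D_\ell x=(\ell_1x_1,\dots,\ell_Nx_N)$. The *total regularization* of the game is

$$r(\mathcal T)=\min\Big\{\sum_i\ell_i:\ \ell\ge0,\ \mathcal T+D_\ell\text{ is monotone on }K\Big\}.$$

A coalition $S\subset V$ is *monotone* if $\langle\mathcal T(x)-\mathcal T(y),x-y\rangle\ge0$ for all $x,y\in K$ that agree outside $S$. We write $z(\mathcal T)$ for the least size of a set $Z$ such that $V\setminus Z$ is monotone.

Thus $z(\mathcal T)$ is the number of players whose strategies must be fixed for the others to play a monotone game. Single players are monotone coalitions, by convexity.

*Example 1* Let $f_i(x)=-\Lambda x_i\sum_{j:\,ij\in E}x_j$ on $[-1,1]^N$. This game satisfies Assumption A except for pseudomonotonicity. The direction $(1,\dots,1)$ shows that $r(\mathcal T)\ge2\Lambda|E|$, and $Z$ has to meet every edge. So without pseudomonotonicity both quantities can grow linearly with $N$, even on a path.

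For $\varphi\in\mathbb R^N$ let

$$\mathcal E(\varphi)=\sum_{ij\in E}(\varphi_i-\varphi_j)^2,\qquad Q_\ell(\varphi)=\mathcal E(\varphi)-\sum_i\ell_i\varphi_i^2 .$$

**Definition 2** A vector $\ell$ is *admissible* if $0\le\ell_i\le\deg(i)$ for all $i$ and the quadratic form $Q_\ell$ has at most one negative eigenvalue. We denote by $\gamma(G)$ the maximum of $\sum_i\ell_i$ over all admissible $\ell$.

For $\ell\ge0$, the eigenvalue condition is equivalent to the Poincaré inequality

$$\sum_i\ell_i\varphi_i^2\le\mathcal E(\varphi)\qquad\text{whenever }\sum_i\ell_i\varphi_i=0. \tag{1}$$

Indeed, for $\ell\neq0$ the form $Q_\ell$ is negative on nonzero constant vectors, and the hyperplane in (1) is their $Q_\ell$-orthogonal complement. A single weight $\Delta$ at a vertex of maximum degree is admissible, so $\Delta\le\gamma(G)\le2|E|$.

Our purposes are the following.

- We show that the worst case of $r(\mathcal T)$ is $\Lambda\gamma(G)$ for quadratic costs, and at most $3\Delta$ times this value in general (Theorem 1). On planar networks of bounded degree it is therefore bounded independently of $N$ (Theorem 2).
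- We determine the worst case of $z(\mathcal T)$ for separable couplings. It is the tree-width of $G$ or one more (Theorem 3).

The closest earlier results concern players who do not interact. Debreu and Koopmans [4] showed that a quasiconvex separable sum has at most one nonconvex term, and Crouzeix and Hassouni [3] extended this to products of operators. For differentiable pseudomonotone operators, the symmetrized Jacobian has at most one negative eigenvalue at each point; see [2]. Sufficient conditions for monotonicity of network games are given by Parise and Ozdaglar [12]. We know of no earlier bounds on $r(\mathcal T)$ or $z(\mathcal T)$ that exploit pseudomonotonicity together with the network.

Several of our tools come from spectral geometry. Matrices on a graph with one negative eigenvalue are the subject of Colin de Verdière's work [1]. Potentials are bounded by means of separated test functions in [7]. Our planar estimate is a weighted form of an argument of Spielman and Teng [14].

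## 2 Monotone coalitions

### 2.1 Distant coalitions

The first lemma places the phenomenon of [3,4] on a network. We include a direct proof.

**Lemma 1** *Suppose that (A.1) and (A.2) hold, and let $S,S'\subset V$. At least one of $S,S'$ is monotone in each of the following cases.*

1. *$\overline S\cap\overline{S'}=\emptyset$.*
2. *The couplings are separable, and $S,S'$ are disjoint and not joined by an edge.*

*Proof* Suppose not. Then there are points $x,x+d\in K$, with $d$ supported in $S$, such that $\langle\mathcal T(x+d)-\mathcal T(x),d\rangle<0$. There are corresponding points $x',x'+d'$ for $S'$.

The first inequality involves only the coordinates of $x$ in $\overline S$, and for separable couplings only those in $S$. The same holds for $x'$ and $S'$. Since $K$ is a product, we may take $x=x'$ in both cases.

No edge joins $S$ to $S'$. Hence, for $s,t\in[0,1]$,

$$\langle\mathcal T(x+sd+td'),d\rangle=u(s),\qquad\langle\mathcal T(x+sd+td'),d'\rangle=w(t)$$

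with continuous functions satisfying $u(1)<u(0)$ and $w(1)<w(0)$.

Choose levels $\alpha>\beta$ of the same strict sign in $(u(1),u(0))$. Let $s_1$ be the first point with $u=\beta$, and $s_0$ the last point before $s_1$ with $u=\alpha$. Then $u$ has no zero on $[s_0,s_1]$, and

$$u(s_0)>u(s)>u(s_1)\qquad(s_0<s<s_1).$$

Replacing $d$ by $-d$ turns $u(s)$ into $-u(-s)$, so we may assume that $u>0$ on this interval. In the same way we obtain an interval $[t_0,t_1]$ for $w$.

Take small $\delta,\eta>0$ with $\delta u(s_0)=\eta w(t_1)$. Put $p=x+s_0d+t_1d'$ and $e=\delta d-\eta d'$. Then $\langle\mathcal T(p),e\rangle=0$, whereas

$$\langle\mathcal T(p+e),e\rangle=\delta u(s_0+\delta)-\eta w(t_1-\eta)<0 .$$

This contradicts pseudomonotonicity. □

### 2.2 A class of pseudomonotone games

All our lower bounds use games with $f_1=\dots=f_N=F$, so that $\mathcal T=\nabla F$. We need Finsler's lemma in the following form. If $P$ is positive semidefinite and a symmetric matrix $A$ is positive definite on $\ker P$, then $A+cP$ is positive definite for large $c$. One $c$ serves for a compact set of such matrices $A$.

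The next lemma is the classical convexification by an exponential; compare [11, Lemma 2].

**Lemma 2** *Let $F_0$ be of class $C^2$ near a compact convex set $K$, and let $q\ne0$. Suppose that $\nabla^2F_0(x)$ is positive definite on $q^\perp$ for every $x\in K$. For large $R$, the function $F=F_0+R\langle q,\cdot\rangle$ has a pseudomonotone gradient on $K$.*

*Proof* Choose $c>0$ with $\nabla^2F_0+c\,qq^T\succ0$ on $K$. As $R\to\infty$, we have $\nabla F/R\to q$ uniformly on $K$. Hence

$$\nabla^2F+cR^{-2}\,\nabla F\,\nabla F^T\succ0$$

for large $R$, which means that $\exp(cF/R^2)$ is convex on $K$. So $\nabla F$ is a pointwise positive multiple of a monotone operator, and is therefore pseudomonotone. □

## 3 The total regularization

### 3.1 Optimal weights

Vectors and matrices are divided into blocks according to the players. For $\varphi\in\mathbb R^N$ we write $\varphi v=(\varphi_1v_1,\dots,\varphi_Nv_N)$. The following lemma compares an arbitrary family of Jacobians with the scalar form $Q_\ell$.

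**Lemma 3** *Let $\mathcal M$ be a nonempty compact set of symmetric matrices such that $M_{ii}\succeq0$, $\|M_{ij}\|\le1$ for $ij\in E$, and $M_{ij}=0$ for all other $i\ne j$. Let $\ell\ge0$ minimize $\sum_i\ell_i$ subject to $M+D_\ell\succeq0$ for all $M\in\mathcal M$. Then there are finitely many $M^k\in\mathcal M$ and vectors $v^k$ with*

$$\sum_k\langle M^k\varphi v^k,\varphi v^k\rangle\le Q_\ell(\varphi)\qquad\forall\,\varphi\in\mathbb R^N. \tag{2}$$

*Moreover, $\ell_i\le\deg(i)$ for all $i$. If $\mathcal M=\{M\}$ and $M$ has at most one negative eigenvalue, then $\ell$ is admissible.*

*Proof* The case $\ell=0$ is trivial, so let $\ell\ne0$. The constraint reads $\Psi(\ell)\le0$, where

$$\Psi(\ell)=\max\{-\langle(M+D_\ell)v,v\rangle:\ M\in\mathcal M,\ \|v\|=1\}.$$

The function $\Psi$ is convex, and Slater's condition holds. Its subdifferential is the convex hull of the vectors $(-\|v_i\|^2)_i$ belonging to maximizers $(M,v)$.

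Since $\ell\neq0$, the Karush–Kuhn–Tucker multiplier of the constraint is positive, and $\Psi(\ell)=0$. Each maximizer thus satisfies $(M+D_\ell)v=0$. Absorbing the multiplier and the convex weights into the vectors, we obtain finitely many pairs $(M^k,v^k)$ with

$$(M^k+D_\ell)v^k=0,\qquad\sum_k\|v_i^k\|^2\le1,\qquad\sum_k\|v_i^k\|^2=1\ \text{ if }\ell_i>0. \tag{3}$$

If $P$ is symmetric and $Pv=0$, then $\sum_j\langle v_i,P_{ij}v_j\rangle=0$ for each $i$. This yields the ground state identity

$$\langle P\varphi v,\varphi v\rangle=-\sum_{i<j}(\varphi_i-\varphi_j)^2\langle v_i,P_{ij}v_j\rangle .$$

Apply it to $P=M^k+D_\ell$ and $v=v^k$, and sum over $k$. By (3) we have $\sum_k\|v_i^k\|\|v_j^k\|\le1$, so the sum is at most $\mathcal E(\varphi)$. Also by (3),

$$\sum_k\langle D_\ell\varphi v^k,\varphi v^k\rangle=\sum_i\ell_i\varphi_i^2 .$$

Subtraction gives (2). For the indicator vector of $\{i\}$, inequality (2) and $M^k_{ii}\succeq0$ give $0\le\deg(i)-\ell_i$.

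Now let $\mathcal M=\{M\}$, where $M$ has at most one negative eigenvalue. On $\ker(M+D_\ell)$ we have $\langle D_\ell v,v\rangle=-\langle Mv,v\rangle$. The positive semidefinite form $D_\ell$ therefore has rank at most one on this kernel. Consequently there are a vector $v$ and numbers $c_k$, normalized by $\sum_kc_k^2=1$, such that $v_i^k=c_kv_i$ whenever $\ell_i>0$.

Put $u=\sum_kc_kv^k$. Then $(M+D_\ell)u=0$, and $\|u_i\|\le1$ by the Cauchy–Schwarz inequality. If $\ell_i>0$, then $u_i=v_i$ has norm one. So the single vector $u$ satisfies (3), and hence

$$\langle M\varphi u,\varphi u\rangle\le Q_\ell(\varphi)\qquad\forall\,\varphi .$$

If $Q_\ell$ were negative definite on a two-dimensional subspace, then $\varphi\mapsto\varphi u$ would map it injectively to a subspace on which $M$ is negative definite. This is impossible, so $\ell$ is admissible. □

For nonlinear games, one set of weights has to serve for all profiles, and the matrices $M^k$ in (2) come from different profiles. Lemma 1 allows us to combine them, provided the test functions are far enough apart. The next lemma supplies such functions.

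**Lemma 4** *Let $0\le\ell_i\le\deg(i)$ for all $i$, and suppose that $\ell/(3\Delta)$ is not admissible. Then there are $\psi,\psi'\in\mathbb R^N$, supported in sets $S,S'$ with $\overline S\cap\overline{S'}=\emptyset$, such that $Q_\ell(\psi)<0$ and $Q_\ell(\psi')<0$.*

*Proof* The form $\widetilde Q(\varphi)=3\Delta\,\mathcal E(\varphi)-\sum_i\ell_i\varphi_i^2$ is negative definite on a two-dimensional subspace. The function $\widetilde Q(\varphi^+)-\widetilde Q(\varphi^-)$ is continuous and odd, so it vanishes at some $\varphi\neq0$ in that subspace. Since $\mathcal E(\varphi^+)+\mathcal E(\varphi^-)\le\mathcal E(\varphi)$, we get

$$\widetilde Q(\varphi^+)=\widetilde Q(\varphi^-)<0 .$$

Let $A=\{i:\varphi_i>0\}$, and let $S$ consist of the vertices of $A$ all of whose neighbors lie in $A$. Put $\psi=\varphi$ on $S$ and $\psi=0$ elsewhere.

Split $\mathcal E(\varphi^+)=\mathcal E_1+\mathcal E_2$ into the contributions of the edges inside $A$ and of the edges leaving $A$. Every vertex of $A\setminus S$ lies on an edge leaving $A$, so

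$$\sum_{j\in A\setminus S}\varphi_j^2\le\mathcal E_2 .$$

An edge from $i\in S$ to $j\in A\setminus S$ contributes $\varphi_i^2\le2(\varphi_i-\varphi_j)^2+2\varphi_j^2$ to $\mathcal E(\psi)$. Hence

$$\mathcal E(\psi)\le2\mathcal E_1+2\Delta\mathcal E_2\le2\Delta\,\mathcal E(\varphi^+).$$

On the other hand,

$$\sum_i\ell_i\psi_i^2\ge\sum_i\ell_i(\varphi_i^+)^2-\Delta\mathcal E_2>2\Delta\,\mathcal E(\varphi^+).$$

Thus $Q_\ell(\psi)<0$. The same construction for $-\varphi$ gives $\psi'$ and $S'$. Finally, $\varphi$ is positive on $\overline S$ and negative on $\overline{S'}$, so these sets are disjoint. □

### 3.2 The worst case

**Theorem 1** *Suppose that (A.1)–(A.3) hold.*

1. *We have $r(\mathcal T)\le3\Delta\Lambda\,\gamma(G)$.*
2. *If $\mathcal T$ is affine, then $r(\mathcal T)\le\Lambda\,\gamma(G)$.*
3. *The second bound is best possible for every $G$. For each $\varepsilon\in(0,1)$ there is a game satisfying (A.1)–(A.3), with $K_i=[-1,1]$ and quadratic costs that are strongly convex in the own strategy, such that $r(\mathcal T)\ge(1-\varepsilon)\Lambda\,\gamma(G)$.*

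*Proof* After dividing the costs by $\Lambda$ we may assume that $\Lambda=1$.

1\. Let $C_1\subset C_2\subset\cdots$ be compact convex sets exhausting $\operatorname{int}K$. Let $\mathcal T^m$ be the convolution of $\mathcal T$ with a smooth probability density. We take the supports of these densities shrinking to zero, and so small that $\mathcal T^m$ is defined near $C_m$.

The operator $\mathcal T^m$ need not be pseudomonotone. However, averaging translates preserves (A.2), (A.3) and the monotonicity of each monotone coalition of $\mathcal T$. Hence the symmetrized Jacobians of $\mathcal T^m$ on $C_m$ form a set $\mathcal M$ as in Lemma 3. Their principal submatrices on every monotone coalition of $\mathcal T$ are positive semidefinite.

Let $\ell^m$ be the weights from Lemma 3. By (2), $Q_{\ell^m}(\psi)\ge0$ whenever $\psi$ is supported in a monotone coalition. If $\ell^m/(3\Delta)$ were not admissible, Lemma 4 would give two non-monotone coalitions with $\overline S\cap\overline{S'}=\emptyset$, contrary to Lemma 1. Therefore

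$$\sum_i\ell_i^m\le3\Delta\,\gamma(G).$$

The operator $\mathcal T^m+D_{\ell^m}$ is monotone on $C_m$. Along a subsequence $\ell^m\to\ell$, and $\mathcal T^m\to\mathcal T$ locally uniformly on $\operatorname{int}K$. So $\mathcal T+D_\ell$ is monotone on $\operatorname{int}K$, and by continuity on $K$.

2\. Let $M$ be the symmetrized Jacobian of $\mathcal T$, and let $x\in\operatorname{int}K$. Suppose that $M$ is negative definite on a two-dimensional subspace. That subspace contains a vector $d\ne0$ with $\langle\mathcal T(x),d\rangle=0$ and $x+d\in K$. Then

$$\langle\mathcal T(x+d),d\rangle=\langle Md,d\rangle<0,$$

contrary to pseudomonotonicity. So $M$ has at most one negative eigenvalue, and the weights from Lemma 3 for $\mathcal M=\{M\}$ are admissible.

3\. Let $\ell$ be admissible with $\sum_i\ell_i=\gamma(G)$, and put $F_0=\frac12Q_{(1-\varepsilon)\ell}$. If $\varphi\ne0$ and $\sum_i\ell_i\varphi_i=0$, then $\varphi$ is not constant. Since $G$ is connected, (1) gives

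$$2F_0(\varphi)\ge\varepsilon\,\mathcal E(\varphi)>0 .$$

Lemma 2 with $q=\ell$ now yields a pseudomonotone game on $[-1,1]^N$. Its Hessian has entries $-1$ on the edges and diagonal entries $\deg(i)-(1-\varepsilon)\ell_i>0$. Testing monotonicity in the direction $(1,\dots,1)$ shows that $r(\mathcal T)\ge(1-\varepsilon)\gamma(G)$. □

### 3.3 Planar networks and expanders

Let $\lambda_2(G)$ be the second smallest eigenvalue of the Laplacian of $G$.

**Theorem 2** *Every connected graph satisfies*

$$\gamma(G)\ge N\min\{\lambda_2(G),\ \min_i\deg(i)\}.$$

*If $G$ is planar, then $\gamma(G)\le32\Delta$. Hence, under (A.1)–(A.3), a game on a planar network satisfies*

$$r(\mathcal T)\le96\,\Delta^2\Lambda,$$

*and $r(\mathcal T)\le32\,\Delta\Lambda$ if $\mathcal T$ is affine.*

*Proof* The lower bound follows from (1) with constant weights.

Let $G$ be planar, let $\ell\neq0$ be admissible, and put $L=\sum_i\ell_i$. If some $\ell_i\ge L/2$, then $L\le2\Delta$. So assume that $\ell_i<L/2$ for all $i$.

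By Koebe's theorem [10], the vertices can be represented by caps on the unit sphere of $\mathbb R^3$, with disjoint interiors, so that the caps of adjacent vertices touch. Choose an interior point $p_i$ of the $i$th cap.

We center these points as in [8,14]. On the open unit ball consider

$$\Phi(a)=\sum_i\ell_i\log\frac{\|p_i-a\|^2}{1-\|a\|^2}.$$

The points $p_i$ are distinct, and $\|p_i-a\|\ge1-\|a\|$. Hence

$$\Phi(a)\ge\big(L-2\max_i\ell_i\big)\log\frac1{1-\|a\|}-\text{const},$$

and $\Phi$ has a minimizer $a$. The equation $\nabla\Phi(a)=0$ reads $\sum_i\ell_i\sigma(p_i)=0$, where

$$\sigma(p)=(1-\|a\|^2)\frac{p-a}{\|p-a\|^2}-a$$

is a Möbius transformation of the sphere. After applying $\sigma$ to the caps and the points, we may assume that $\sum_i\ell_ip_i=0$.

A cap of Euclidean diameter $d_i$ has area at least $\pi d_i^2/4$, so $\sum_id_i^2\le16$. Applying (1) to the three coordinates of the points $p_i$ gives

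$$L=\sum_i\ell_i\|p_i\|^2\le\sum_{ij\in E}\|p_i-p_j\|^2\le\sum_{ij\in E}2(d_i^2+d_j^2)\le32\Delta .$$

The bounds on $r(\mathcal T)$ follow from Theorem 1. □

On a family of expanders, $\lambda_2$ is bounded away from zero. The worst case of $r(\mathcal T)$ then grows at least linearly with $N$. On the complete graph, $\gamma(G)=2|E|$, so pseudomonotone games come arbitrarily close to the bound $2\Lambda|E|$ found in Example 1.

The next example shows that nonlinear games really can require more than quadratic ones.

*Example 2* Let $m\ge2$. Let $G$ be the tree whose root has $m$ children, each with $m$ leaves, so that $\Delta=m+1$. The root chooses $s\in[0,m+1]$. The children and the leaves choose $y_k,z_{kl}\in[-\delta,\delta]$.

Take smooth functions $a_k\ge1$ with $a_k(k)=1$ and $a_k(s)=m^2+m$ for $|s-k|\ge\frac12$. Put

$$F_0=\frac{s^2}2+\sum_{k=1}^m\Big[\frac{a_k(s)}2\,y_k^2+\sum_{l=1}^m\Big(\frac{z_{kl}^2}2-y_kz_{kl}\Big)\Big].$$

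At $y=0$, the Hessian form in the direction $(\theta,\eta,\zeta)$ is

$$\theta^2+\sum_k(a_k(s)-m)\,\eta_k^2+\sum_{k,l}(\zeta_{kl}-\eta_k)^2. \tag{4}$$

All coefficients $a_k(s)-m$ equal $m^2$, except for at most one, which is at least $1-m$. On the hyperplane $\sum_k\eta_k=0$ we have $\eta_k^2\le(m-1)\sum_{j\ne k}\eta_j^2$, so (4) is positive definite there.

For small $\delta$, this positivity holds on all of $K$. For small $\delta$ the function $F_0$ is also strongly convex in each variable, and $|a_k'(s)y_k|\le1$. Lemma 2 thus gives a game satisfying (A.1)–(A.3) with $\Lambda=1$.

At $s=k$, let the $k$th child and its leaves all move by one. The form (4) then equals $1-m$. So each of these $m$ disjoint stars needs total weight at least $m-1$, and

$$r(\mathcal T)\ge(\Delta-1)(\Delta-2),\qquad\text{whereas}\qquad\gamma(G)\le32\Delta .$$

Hence the factor $\Delta$ in Theorem 1 and the factor $\Delta^2$ in Theorem 2 are of the correct order.

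### 3.4 The proximal method

The *total regret* at $x\in K$ is

$$\sum_i\Big(f_i(x)-\inf_{y_i\in K_i}f_i(y_i,x_{-i})\Big).$$

It vanishes exactly at the Nash equilibria.

**Corollary 1** *Suppose that (A.1)–(A.3) hold. There are weights $\chi_i>0$, depending on the game, with $X:=\sum_i\chi_i\le(3\Delta\gamma(G)+1)\Lambda$ and the following properties.*

1. *Let $h(x)=\sum_i\chi_ih_i(x_i)$, where $h_i$ is differentiable and strongly convex with modulus one on $\operatorname{int}K_i$. Then $\mathcal T+\nabla h$ is strongly monotone on $\operatorname{int}K$.*
2. *Let each $K_i$ have diameter at most $d$, and let $x^0\in K$. The strongly monotone problems*

$$\langle\mathcal T(x^{k+1})+D_\chi(x^{k+1}-x^k),\,y-x^{k+1}\rangle\ge0\quad\forall\,y\in K \tag{5}$$

*define a unique sequence in $K$. One of $x^1,\dots,x^m$ has total regret at most $d^2X/\sqrt m$.*

*For planar networks, $X\le97\Delta^2\Lambda$, so the regret bound does not depend on $N$.*

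*Proof* Take $\chi_i=\ell_i+\Lambda/N$, where $\ell$ attains $r(\mathcal T)$. This gives the bound on $X$, the first assertion, and the unique solvability of (5).

Write $\|v\|_\chi^2=\langle D_\chi v,v\rangle$. Since $K$ is compact, an equilibrium $x^*$ exists. Pseudomonotonicity gives $\langle\mathcal T(x^{k+1}),x^{k+1}-x^*\rangle\ge0$. Hence (5) with $y=x^*$ yields

$$\|x^{k+1}-x^k\|_\chi^2\le\|x^k-x^*\|_\chi^2-\|x^{k+1}-x^*\|_\chi^2 .$$

The diameter of $K$ in this norm is at most $d\sqrt X$. So $\|x^{k+1}-x^k\|_\chi\le d\sqrt{X/m}$ for some $k<m$. By convexity and (5), the total regret at $x^{k+1}$ is at most

$$\max_{y\in K}\langle\mathcal T(x^{k+1}),x^{k+1}-y\rangle\le d\sqrt X\,\|x^{k+1}-x^k\|_\chi\le d^2X/\sqrt m .\qquad\square$$

The corollary counts subproblems and does not estimate the cost of solving them. For quadratic games, the optimal weights are the solution of a semidefinite program.

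## 4 Fixing the strategies of some players

We turn to $z(\mathcal T)$. Assumption (A.3) is not needed in this section.

Two sets of vertices *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected vertex sets that touch pairwise. Its *order* is the least size of a set meeting all its members. By the theorem of Seymour and Thomas [13], the largest order of a bramble in $G$ is $\operatorname{tw}(G)+1$, where $\operatorname{tw}(G)$ is the tree-width.

Let $\beta(G)$ be the largest order of a bramble whose members all have at least two vertices.

**Lemma 5** *We have $\operatorname{tw}(G)\le\beta(G)\le\operatorname{tw}(G)+1$.*

*Proof* Only the first inequality needs proof. Let $\mathcal B$ be a bramble of order $\operatorname{tw}(G)+1$. For each $Z\subset V$ with $|Z|<\operatorname{tw}(G)$, choose a component $C_Z$ of $G-Z$ that contains a member of $\mathcal B$.

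If $C_Z=\{i\}$, then every member of $\mathcal B$ touches $\{i\}$ and hence meets $Z\cup\{i\}$. This contradicts the order of $\mathcal B$. So all sets $C_Z$ have at least two vertices. They touch pairwise, and no set $Z$ of fewer than $\operatorname{tw}(G)$ vertices meets them all. □

**Theorem 3** *Suppose that (A.1) and (A.2) hold.*

1. *If the couplings are separable, then $z(\mathcal T)\le\beta(G)$.*
2. *For every $G$, equality is attained by a quadratic game whose strategy sets are cubes of suitable dimensions and whose costs are strongly convex in the own strategy.*
3. *For arbitrary couplings, $z(\mathcal T)\le(\Delta+1)(\operatorname{tw}(G)+1)$.*

*Proof* If $x$ and $y$ agree outside $S$, then $\langle\mathcal T(x)-\mathcal T(y),x-y\rangle$ is the sum of the corresponding expressions for the connected components of $S$, each moving alone. So a coalition is monotone if all its components are.

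Let $\mathcal N$ be the family of connected non-monotone coalitions. It follows that $z(\mathcal T)$ is the least size of a set meeting all members of $\mathcal N$. No member of $\mathcal N$ is a single player.

1\. By the second case of Lemma 1, $\mathcal N$ is a bramble. Hence its order is at most $\beta(G)$.

2\. Let $\mathcal B$ be a bramble of order $\beta(G)$ without one-element members. Choose a vertex $i(B)$ in each $B\in\mathcal B$. For distinct $B,B'\in\mathcal B$, choose vertices $i(B,B')\in B$ and $i(B',B)\in B'$ that are equal or adjacent.

Player $i$ controls a variable $w_i$ and one variable $z_{B,i}$ for each $B\ni i$. Define

$$P=\sum_B\ \sum_{ij\in E,\ i,j\in B}(z_{B,i}-z_{B,j})^2,$$

$$A=\sum_iw_i^2-\frac12\sum_Bz_{B,i(B)}^2-\sum_{B\ne B'}z_{B,i(B,B')}\,z_{B',i(B',B)},$$

where the last sum runs over ordered pairs. Both forms couple only adjacent players.

Since each $B$ is connected, $P$ vanishes exactly when $z_{B,i}=c_B$ is independent of $i\in B$. On this subspace,

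$$A=\|w\|^2+\frac12\sum_Bc_B^2-\Big(\sum_Bc_B\Big)^2. \tag{6}$$

Let $H$ be the hyperplane $\sum_Bz_{B,i(B)}=0$. By (6), $A$ is positive definite on $H\cap\ker P$. By Finsler's lemma, $F_0=A+cP$ is positive definite on $H$ for large $c$. For large $c$ it is also strongly convex in the variables of each player, because every vertex of $B$ has a neighbor in $B$.

Lemma 2 now gives a pseudomonotone game on a product of cubes. For $B\in\mathcal B$, consider the direction in which all variables $z_{B,i}$ equal one and all other variables vanish. By (6), the form $F_0$ takes the value $-\frac12$ there. So $\mathcal B\subset\mathcal N$, and $z(\mathcal T)\ge\beta(G)$.

3\. By the first case of Lemma 1, the connected sets $\overline S$, $S\in\mathcal N$, intersect pairwise. Hence some set $Z$ with $|Z|\le\operatorname{tw}(G)+1$ meets them all. Then $\overline Z$ meets every $S\in\mathcal N$, and $|\overline Z|\le(\Delta+1)|Z|$. □

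In particular, a game with separable couplings on a tree that satisfies (A.1) and (A.2) becomes monotone once the strategies of two suitable players are fixed, at any values. Separability cannot be dropped from this statement, since Example 2 is a game on a tree with $z(\mathcal T)\ge\Delta-1$.

## 5 Concluding remarks

Under Assumption A, the network determines how far a pseudomonotone game can be from a monotone one. On expanders and complete graphs the total regularization can grow with the number of players, in line with the expectation in [11]. On planar networks with bounded degree and bounded coupling it stays bounded, although it grows linearly in Example 1. Pseudomonotonicity is thus a strong restriction on such networks, and Corollary 1 turns this restriction into an iteration bound independent of the number of players.

Two questions remain open. For general nonlinear games we have located the worst case of $r(\mathcal T)$ on a given graph only within the factor $3\Delta$. Also, the extremal games in Theorem 3 use several variables per player, and we do not know the worst case of $z(\mathcal T)$ for scalar strategies.
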